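# Conditions for Lossless Convexification of Mid-course Trajectories with Nonlinear Dynamics and Active Altitude Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies the relaxation $u_1^2\le u_2$ of the squared angle of attack in planar trajectory optimization between an altitude floor and a ceiling. Kwon and Choi stated that equality holds at every optimum of the partially linearized maximum-speed problem, provided the trust region is inactive and the final altitude is interior. We give a counterexample, and prove that with an inactive trust region equality does hold after the last saturation of the angle of attack. The main result also covers the nonlinear dynamics and allows saturation. Outside an explicit exceptional set, the slack of any admissible trajectory can be removed without changing its end states or violating the altitude bounds. For constant density and zero lift at zero incidence, a glide can be exceptional only on the floor, where the available load factor is at most $3+2\sqrt2$. This constant is sharp for recovery with prescribed end states. In powered flight, the relaxed problem can be feasible while the original one is not.

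**Keywords** Lossless convexification · State constraints · Bang-bang principle · Induced drag · Trajectory optimization

## 1 Introduction

In the usual point-mass model, lift is affine in the angle of attack $\alpha$ and drag is affine in $\alpha^2$. The dynamics become control-affine with $u_1=\alpha$ and $u_2=\alpha^2$, and the control set becomes convex when $u_2=u_1^2$ is relaxed to $u_2\ge u_1^2$. Any slack in this inequality is drag that the vehicle does not really have. Kwon and Choi [1] used the relaxation to maximize the final speed under altitude bounds. Their Theorem 2 asserts that optimal solutions of the linearized problem have no slack.

Results on such relaxations fall into two groups. The first seeks conditions under which a relaxed optimum already satisfies the original constraint. This is lossless convexification, developed for powered descent [2] and extended to linear systems [3], certain nonlinear systems [4] and state constraints [5]. Yang et al. [6] unify the controllability, normality and strong observability conditions used in this group. For discrete-time linear systems without path constraints, Luo et al. [7] bound the number of violating nodes after a perturbation. In atmospheric flight, Liu et al. [8] obtain exactness by regularization, and Jung et al. [9] use the second derivative of altitude as the control. Li et al. [10] show that the pointwise Hamiltonian problem for the squared angle has a tight minimizer, in a setting without path constraints.

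The second group replaces a relaxed trajectory by an original one with the same end states. Such bang-bang principles are known for systems linear in the state [11] and under concavity conditions [12], without state constraints. In flight mechanics, relaxed lift controls are classically interpreted as chattering [13], which only approximates the relaxed trajectory.

In this paper, an exact replacement theorem is proved for the nonlinear flight model with both altitude bounds allowed to be active. It needs no normality or constraint qualification, and it applies to relaxed optima that do have slack. The contributions are:

- (a) removal of all slack outside an explicit exceptional set, for the nonlinear and the linearized dynamics (Theorem 2);
- (b) a proof that, for mass and thrust prescribed along the downrange, short nondegenerate exceptional arcs cannot be replaced (Theorem 3);
- (c) a counterexample to Theorem 2 of [1], and a corrected statement for unsaturated solutions that extends to sufficiently fine trapezoidal grids (Proposition 1, Theorem 1).

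Several tools are borrowed. Treating the path as the input follows the idea in [9]. The change of variable in Lemma 1 is Goh's transformation [14], and the sign of the quantity $H$ below is the one tested by Kelley's condition [15]. Gluing local modifications along a Vitali covering is standard in nonconvex variational problems [16].

Section 2 puts the nonlinear and linearized models in a common form. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The Appendix proves the main theorem.

## 2 Problem Formulation

### 2.1 Mid-course Trajectory

We use the model of [1], with the downrange $x\in[x_0,x_f]$ as independent variable. Let $y,V,\gamma$ be the altitude, speed and flight path angle. Put $k=\rho S_{\rm ref}/(2m)$ and $\tau=T/m$, where $m$ is the mass, $T$ the thrust and $\rho$ a constant density. Then

$$
\begin{aligned}
y'&=\tan\gamma,\\
V'&=\frac{\tau-kV^2(C_{D0}+C_{D2}u_2)}{V\cos\gamma}-\frac{g\tan\gamma}{V},\\
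\gamma'&=\frac{(\tau+kV^2C_{L1})u_1+kV^2C_{L0}}{V^2\cos\gamma}-\frac{g}{V^2}.
\end{aligned}\tag{1}
$$

Here $V>0$ and $|\gamma|<\pi/2$. The quantities $k,g,C_{D2},C_{L1}$ are positive, and $\tau,C_{D0}\ge0$.

A boost phase is followed by a glide phase, in which $\tau=0$ and $k$ is constant. Either phase may be absent. The boost phase can be described in two ways.

- Under a *range schedule*, $k$ and $\tau$ are given piecewise $C^2$ functions of $x$, as in each iteration of [1]. This is the default below.
- Under a *time schedule*, they are $C^2$ functions of the time $t$ up to a fixed burnout time, where $t'=1/(V\cos\gamma)$ and $t(x_0)=0$.

With $U=\alpha_{\max}^2>0$ and $y_{\max}>0$, the original problem is the following.

$P1$: maximize $V(x_f)$ subject to (1) and

- State constraint: $0\le y\le y_{\max}$.
- Control constraint: $u_1^2=u_2\le U$.
- Initial condition: $y,V,\gamma$ are given at $x_0$.
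- Final condition: $y(x_f)=y_f$ and $\gamma(x_f)=\gamma_f$.

Its relaxation $R1$ has the same nonlinear dynamics and the control constraint

$$u_1^2\le u_2\le U.\tag{2}$$

### 2.2 Partial Linearization

The convex problem $P2$ of [1] is obtained from $R1$ by adding a trust region around a reference trajectory and replacing (1) with

$$
\begin{aligned}
y'&=a_{13}\gamma+c_y,\\
V'&=a_{22}V+a_{23}\gamma+c_V+b_{22}u_2,\\
\gamma'&=a_{32}V+a_{33}\gamma+c_\gamma+b_{31}u_1 .
\end{aligned}\tag{3}
$$

For a continuous, piecewise $C^2$ reference, the coefficients are piecewise $C^2$ in $x$, and $a_{13},c_y$ are continuous. Moreover $a_{13}>0$, $b_{31}>0$ and $b_{22}<0$. We assume these properties. The trust region is called *inactive* if its inequality is strict on all of $[x_0,x_f]$.

### 2.3 Transformation of Dynamic Equations

Put $p=y'$. Both models have the form

$$y''=a+b\,u_1,\qquad w'=f+r\,(U-u_2),\tag{4}$$

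where $a,b,f,r$ are functions of $x$ and of the state $(y,p,w)$ in an open set, with $b>0$ and $r>0$. There are finitely many break points in $x$. On each closed piece between them, $a,b,r$ are $C^1$ and $f$ is $C^2$.

For (1), take $w=V^2/2+gy$ and write

$$\sigma=\sqrt{1+p^2},\qquad c=2k(C_{D0}+C_{D2}U),\qquad F=cV^2/2-\tau .$$

Thus $F$ is drag minus thrust per unit mass at $|\alpha|=\alpha_{\max}$. Then

$$
a=\sigma^3kC_{L0}-\frac{g\sigma^2}{V^2},\quad b=\sigma^3\Big(\frac{\tau}{V^2}+kC_{L1}\Big),\quad f=-\sigma F,\quad r=\sigma kC_{D2}V^2 .\tag{5}
$$

For (3), take $w=V$ and substitute $\gamma=(p-c_y)/a_{13}$, which gives $r=-b_{22}$. In both cases the objective is equivalent to maximizing $w(x_f)$.

A *process* is a measurable control satisfying (2), together with its Lipschitz state. It is *admissible* if $0\le y\le y_{\max}$. Its *slack set* is $S=\{x:u_1^2<u_2\}$, and it is *tight* if $S$ has measure zero.

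## 3 Lossless Convexification

### 3.1 Comparison of Processes

Along a process of (4), define

$$G=f_y+f_wf_p-(f_p)',\qquad H=f_{pp},\qquad d=r\,(U-u_2)\ge0,\tag{6}$$

where $(f_p)'$ is the total derivative along the process. The function $G$ is bounded and measurable.

**Lemma 1** *Let two processes start from the same state on an interval $[\bar x,\bar x+h]$ without break points. Mark the second one by hats, and put $\eta=\hat y-y$ and $z=\hat w-w-f_p\eta$. For small $h$,*

$$\lambda(x)z(x)=\int_{\bar x}^{x}\lambda\Big(\hat G\eta+\tfrac12\hat H\eta'^2+\hat d-d\Big),\tag{7}$$

*where $\lambda=1+O(h)$, $\hat G=G+O(|\eta|+|\eta'|)$ and $\hat H=H+o(1)$. These estimates are uniform in the controls and locally uniform in the initial state.*

*Proof.* Both states stay within $O(h)$ of the initial state. Suppressing $x$, Taylor's formula gives

$$
\begin{aligned}
f(\hat y,\hat p,\hat w)-f(\hat y,\hat p,w+f_p\eta)&=\Lambda z,\\
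f(\hat y,\hat p,w+f_p\eta)-f(y,\hat p,w)&=\big(f_y+f_wf_p+O(|\eta|+|\eta'|)\big)\eta,\\
f(y,\hat p,w)-f(y,p,w)&=f_p\eta'+\tfrac12\hat H\eta'^2,
\end{aligned}
$$

with $\Lambda$ bounded. Adding these lines and $\hat d-d$, and subtracting $(f_p\eta)'$, we obtain

$$z'=\Lambda z+\hat G\eta+\tfrac12\hat H\eta'^2+\hat d-d .$$

Take $\lambda=\exp(-\int_{\bar x}^x\Lambda)$. ∎

For constants $\kappa_+,\kappa_->0$, put

$$\mu_+=\frac1{\kappa_+}+\frac2{\kappa_-},\qquad \mu_-=\frac2{\kappa_+}+\frac1{\kappa_-}.\tag{8}$$

A *profile* is a $C^1$ function $\zeta$ on $[0,1]$, with $\zeta=\zeta'=0$ at both ends, whose second derivative takes the values $\kappa_+$ and $-\kappa_-$ on finitely many intervals.

Let $\beta_+$ be the profile with second derivative $-\kappa_-$ on the centered interval of length $\kappa_+/(\kappa_++\kappa_-)$, and $\kappa_+$ elsewhere. Let $\beta_-$ be the profile with second derivative $\kappa_+$ on the centered interval of length $\kappa_-/(\kappa_++\kappa_-)$, and $-\kappa_-$ elsewhere. Both are symmetric about $1/2$, and $\pm\beta_\pm>0$ on $(0,1)$.

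**Lemma 2**

*(i) $\pm2\int_0^1\beta_\pm=\mu_\pm\int_0^1\beta_\pm'^2$.*

*(ii) Let $\eta\ge0$ have a Lipschitz derivative on a compact interval, with $\eta=\eta'=0$ at both ends and $-\kappa_-\le\eta''\le\kappa_+$. Then $2\int\eta\ge\mu_+\int\eta'^2$.*

*(iii) For $0<\theta<1$, the function $\theta\beta_\pm$ is a $C^1$ limit of profiles that have the strict sign of $\beta_\pm$ on $(0,1)$.*

*Proof.* (i) The largest slope $v_0$ of $\beta_+$ satisfies $v_0(1/\kappa_++1/\kappa_-)=1/2$. Direct integration gives $\int\beta_+'^2=v_0^2/3$ and

$$\int_0^1\beta_+=2v_0^3\Big(\frac1{6\kappa_+^2}+\frac1{2\kappa_+\kappa_-}+\frac1{3\kappa_-^2}\Big)=\frac{\mu_+v_0^2}{6}.$$

For $\beta_-$, exchange $\kappa_+$ and $\kappa_-$.

(ii) On a component of $\{\eta'>0\}$, the function rises from some $\eta_1\ge0$ to some $\eta_2$, with zero slope at both ends. Regard the slope $v$ as a function of the height. Since $d(v^2/2)/d\eta=\eta''$,

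$$v\le v_*:=\sqrt{2\min\{\kappa_+(\eta-\eta_1),\ \kappa_-(\eta_2-\eta)\}} .$$

Hence, on this component,

$$\int(\mu_+\eta'^2-2\eta)\,dx=\int\Big(\mu_+v-\frac{2\eta}{v}\Big)d\eta\le\int\Big(\mu_+v_*-\frac{2(\eta-\eta_1)}{v_*}\Big)d\eta .$$

The right side is the value of the left side for the rising half of a rescaled copy $L^2\beta_+(x/L)$. It vanishes by (i). Components of $\{\eta'<0\}$ are treated by reversing $x$, and on $\{\eta'=0\}$ the integrand is nonpositive.

(iii) Write $\beta=\beta_\pm$. Divide $[0,1]$ into intervals of length at most $\delta$ on which $\beta''$ is constant. On each of them, add to $\theta\beta$ a rescaled bump of the same type as $\beta$, built from the positive constants $\kappa_+-\theta\beta''$ and $\kappa_-+\theta\beta''$. The sum is a profile with the required sign, at $C^1$ distance $O(\delta)$ from $\theta\beta$. ∎

### 3.2 Unsaturated Solutions

The conclusion of [1, Theorem 2] is false under its stated assumptions (Section 4.1). It holds after the last saturation, and then it needs no assumption on the final altitude.

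**Theorem 1** *Consider an optimal solution of $R1$ with a range schedule, or of $P2$ with inactive trust region. If $\operatorname{ess\,sup}_{[x_1,x_f]}|u_1|<\alpha_{\max}$, then $u_2=u_1^2$ almost everywhere on $[x_1,x_f]$.*

*Consider also the trapezoidal discretization of $P2$, with step $\Delta x$ satisfying*

$$L\,\Delta x<2,\qquad L=\max_{\rm nodes}\big(|a_{22}|+2\alpha_{\max}|b_{22}a_{32}|/b_{31}\big).$$

*If an optimal solution has inactive trust region and $|u_{1,i}|<\alpha_{\max}$ for all nodes $i\ge j$, then $u_{2,i}=u_{1,i}^2$ for all $i\ge j$.*

*Proof.* Keep the path $y$ and put $\omega=u_2-u_1^2$. For small $\varepsilon>0$, use on $[x_1,x_f]$ the feedback

$$\hat u_1=\frac{y''-a(x,y,p,\hat w)}{b(x,y,p,\hat w)},\qquad \hat u_2=\min\{U,\ \hat u_1^2+(1-\varepsilon)\omega\}.$$

The right side of the resulting equation for $\hat w$ is Lipschitz in $\hat w$ near $w$. At $\hat w=w$ it equals $w'+\varepsilon r\omega$. Thus $e=\hat w-w$ satisfies

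$$e'=\Lambda e+\varepsilon r\omega,\qquad e(x_1)=0,$$

with $\Lambda$ bounded. Hence $e=O(\varepsilon)$, so $|\hat u_1|<\alpha_{\max}$ and the new process is feasible. Also $e(x_f)>0$ unless $\omega=0$ almost everywhere on $[x_1,x_f]$. Optimality gives the first claim.

On the grid, keep all $y_i$ and $\gamma_i$. For $i\ge j$, take $\hat u_{1,i}=u_{1,i}-a_{32}e_i/b_{31}$ and define $\hat u_{2,i}$ as above. This leaves the equations for $y$ and $\gamma$ unchanged. The right side of the speed equation is $L$-Lipschitz in $e_i$, so each implicit step is solvable by contraction, and

$$
\big(1-\tfrac{\Delta x}2\Lambda_i\big)e_i=\big(1+\tfrac{\Delta x}2\Lambda_{i-1}\big)e_{i-1}+\tfrac{\varepsilon\Delta x}2(r_i\omega_i+r_{i-1}\omega_{i-1}),\qquad|\Lambda_i|\le L .
$$

Here $e_0=0$, and $e_i,\omega_i$ are read as zero for $i<j$. Both factors are positive. Therefore $e_i=O(\varepsilon)$, and the final speed increases if $\omega_i>0$ for some $i\ge j$. ∎

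### 3.3 Exact Recovery

At a slack point, $|u_1|<\alpha_{\max}$. The unused curvature in the two directions is

$$\kappa_\pm=b\,(\alpha_{\max}\mp u_1)>0,$$

and $\mu_\pm$ is then given by (8).

**Definition** The *exceptional set* $\mathcal E$ of an admissible process consists of the slack points at which $u_2=U$ and one of the following holds:

- (E1) $0<y<y_{\max}$, $G=0$ and $H\ge0$;
- (E2) $y=0$, $G\ge0$ and $H+\mu_+G\ge0$;
- (E3) $y=y_{\max}$, $G\le0$ and $H-\mu_-G\ge0$.

For (1) with a time schedule, this definition is used in the glide phase. In the boost phase, every slack point with $u_2=U$ is then counted as exceptional.

The following is the main result. Its proof is in the Appendix.

**Theorem 2** *Let an admissible process of (4), or of (1) with a time schedule, be given, and let $\varepsilon>0$. There is an admissible process such that*

1. *it has the same initial and final values of $(y,p,w)$;*
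2. *its state $(y,p,w)$ is uniformly within $\varepsilon$ of the given one;*
3. *its slack set is contained, up to a null set, in the exceptional set $\mathcal E$ of the given process.*

*In particular, if $\mathcal E$ is null, the new process is tight.*

Suppose that an optimal solution of $R1$ has a null exceptional set. Then Theorem 2 shows that $P1$ has an optimal solution with the same final speed. Likewise, an optimal solution of $P2$ with inactive trust region and null exceptional set can be replaced by a tight one.

Conditions (E1)–(E3) are real obstructions, apart from possibly their borderline cases.

**Theorem 3** *Let an admissible process of (4) satisfy $u_2=U$ and $\operatorname{ess\,sup}|u_1|<\alpha_{\max}$ on an interval $J=[\bar x,\bar x+h_0]$ without break points. Assume one of the following:*

*(i) $G=0$ almost everywhere on $J$, and $H>0$ at $\bar x$;*

*(ii) $y\equiv0$ on $J$, and $G>0$ and $H+\mu_+G>0$ at $\bar x$;*

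*(iii) $y\equiv y_{\max}$ on $J$, and $G<0$ and $H-\mu_-G>0$ at $\bar x$.*

*Then, for all small $h$, it is the only admissible process on $[\bar x,\bar x+h]$ that joins its two end states. In particular, no tight admissible process joins them.*

In (ii) and (iii) we have $u_1=-a/b$, so $G$ and $\mu_\pm$ are continuous on $J$.

*Proof.* For a second process with the same end states, (7) and $d=0$ give

$$0=\int_{\bar x}^{\bar x+h}\lambda\Big(\hat G\eta+\tfrac12\hat H\eta'^2+\hat d\Big).\tag{9}$$

In case (i), $|\hat G\eta|\le C|\eta|(|\eta|+|\eta'|)$. Since $\eta(\bar x)=0$, the integral of this term is $O(h)\int\eta'^2$.

In case (ii), $\eta\ge0$ and $-\kappa_--o(1)\le\eta''\le\kappa_++o(1)$, with $\kappa_\pm$ evaluated at $\bar x$. By Lemma 2(ii), the first two terms of (9) contribute at least $\frac12(H+\mu_+G-o(1))\int\eta'^2$, with coefficients again evaluated at $\bar x$. Case (iii) follows by reflecting the altitude.

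In each case, the right side of (9) is at least a positive multiple of $\int(\eta'^2+\hat d)$. Thus $\eta=0$ and $\hat d=0$. Then $z=0$ by (7), and the two processes coincide. ∎

### 3.4 Application to the Flight Model

From (5),

$$f_p=-F\sin\gamma,\qquad f_y=\sigma cg,\qquad H=-F\cos^3\gamma .$$

At almost every point of contact with the floor or the ceiling, $f_p=(f_p)'=0$, so $G=cg>0$. This has three consequences under a range schedule, and in the glide phase under either schedule.

- The ceiling is almost nowhere exceptional.
- An interior point can be exceptional only if $F\le0$. This never happens in a glide.
- On the floor, (E2) is almost everywhere equivalent to $F\le cg\mu_+$.

Under a range schedule, where $u_2=U$, substitution in (6) also gives

$$G=(F\gamma'+cg)\cos\gamma+(c'V^2/2-\tau')\sin\gamma .\tag{10}$$

Now let $C_{L0}=0$, and let $n=kC_{L1}\alpha_{\max}V^2/g$ be the available load factor. In a glide along the floor, $y''=0$ gives $\kappa_\pm=(g/V^2)(n\mp1)$, and slack requires $n>1$. Since $F=cV^2/2$, condition (E2) becomes

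$$\frac12\le\frac1{n-1}+\frac2{n+1},\qquad\text{that is,}\qquad n\le3+2\sqrt2 .\tag{11}$$

**Corollary** *Let $C_{L0}=0$, with either schedule. Suppose that an admissible process of (1) satisfies*

*(i) $u_2=u_1^2$ or $u_2<U$ at almost every point of the boost phase;*

*(ii) $n>3+2\sqrt2$ at almost every point of the glide phase at which $y=0$.*

*Then a tight admissible process has the same initial and final values of $(y,V,\gamma)$. If the given process is optimal for $R1$, the tight one is optimal for $P1$. Condition (ii) holds whenever*

$$kC_{L1}\alpha_{\max}\big(V(x_f)^2+2g\,y(x_f)\big)>(3+2\sqrt2)\,g,\tag{12}$$

*where $k$ is the glide value.*

*Proof.* Conditions (i) and (ii) make $\mathcal E$ null, so Theorem 2 applies. In a glide $w$ is nonincreasing. Hence $V^2=2w\ge2w(x_f)$ on the floor, and (12) implies (ii). ∎

For unpowered flight, $P1$ and $R1$ therefore attain exactly the same final speeds in the range (12), whatever the pattern of saturations and contacts.

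The constant $3+2\sqrt2$ cannot be lowered in the recovery statement. A level glide on the floor with $u_2=U$ and $1<n<3+2\sqrt2$ satisfies Theorem 3(ii).

For the linearized model (3),

$$H=0,\qquad G=\frac{a_{22}a_{23}}{a_{13}}-\Big(\frac{a_{23}}{a_{13}}\Big)',$$

so $G$ depends only on the reference. For a constant level glide reference with $C_{D0}>0$, we have $G>0$. Every slack floor arc with $u_2=U$ is then exceptional, regardless of $n$. Linearization discards the term $H<0$, which represents the extra drag collected along a longer, oscillating path.

## 4 Examples

### 4.1 An Optimal Solution with Slack

**Proposition 1** *There is an instance of $P2$ with $0<y_f<y_{\max}$ that has an optimal solution with inactive trust region and with $u_1^2<u_2$ on half of the interval.*

*Proof.* Take a glide with $C_{L0}=0$, and linearize about the constant state $(y,V,\gamma)=(y_{\max},V_*,0)$. Then (3) reads

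$$
y'=\gamma,\quad V'=-kC_{D0}V-\frac{g\gamma}{V_*}-kC_{D2}V_*u_2,\quad \gamma'=-\frac g{V_*^2}+\frac{2g(V-V_*)}{V_*^3}+kC_{L1}u_1 .
$$

On $[-\ell,\ell]$, consider the process that passes through the reference state at $x=0$ and has the control

$$u=(0,U/2)\ \text{ for }x<0,\qquad u=(-\alpha_{\max},U)\ \text{ for }x>0 .$$

For small $\ell$ we have $\gamma'<0$. The process is then admissible, touches the ceiling only at $0$, and lies strictly inside any fixed trust region. Take the boundary data from it.

Let $A$ be the system matrix, and solve $\psi'=-A^{\rm T}\psi$ with $(\psi_y,\psi_V,\psi_\gamma)(0)=(1,0,0)$. Then

$$\psi_\gamma=-x+O(x^3),\qquad \psi_V=gx^2/V_*^3+O(x^3).$$

Let $\delta$ denote the difference between any other feasible process and ours. Since $\delta y(\ell)=\delta\gamma(\ell)=0$,

$$\psi_V(\ell)\,\delta V(\ell)=\delta y(0)+\int_0^\ell\big(\psi_\gamma b_{31}\delta u_1+\psi_Vb_{22}\delta u_2\big).$$

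The ceiling gives $\delta y(0)\le0$. On $(0,\ell)$, constraint (2) gives $\delta u_1\ge0$ and $0\le-\delta u_2\le2\alpha_{\max}\delta u_1$. The integrand is therefore at most

$$\big(\psi_\gamma b_{31}+2\alpha_{\max}|b_{22}|\psi_V\big)\delta u_1,$$

which is nonpositive for small $\ell$. Hence $\delta V(\ell)\le0$, and the process is optimal. ∎

Both assumptions of [1, Theorem 2] hold here. The proof in [1] passes from a costate that vanishes on one interval to the vanishing of all multipliers. In this example the costate is zero before the contact and jumps to $\psi$ there. Since $u_2=U/2$ on the slack set, Theorem 2 still provides a tight optimal solution.

### 4.2 A Feasible Relaxation of an Infeasible Problem

The next example shows that some condition on the boost phase is needed even when the final speed is free.

**Proposition 2** *There is an instance of $R1$, with constant $k$ and $\tau>0$ and with $0<y_f<y_{\max}$, that has exactly one feasible process. This process is not tight, so $P1$ is infeasible.*

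*Proof.* Let $C_{L0}=0$ and fix $V_*>0$. Choose $\tau$ so large that, at the state $(y,V,\gamma)=(y_{\max},V_*,0)$, we have $F<0$ and the control producing $\gamma'=-cg/F$ satisfies $|u_1|<\alpha_{\max}$. This is possible because that control tends to zero as $\tau\to\infty$.

Pass through this state at $x=0$, with $u=(-\alpha_{\max},U)$ on $[-\ell,\ell]$. Extend the process backward to $[x_0,-\ell]$ with $u_2=U$ and $\gamma'=-cg/F$. Choose $x_0\in(-2\ell,-\ell)$ so close to $-\ell$ that $\gamma>0$ on this extension.

For small $\ell$, the process is admissible, touches the ceiling only at $0$, and has slack on $[x_0,-\ell]$. Take $x_f=\ell$ and take the boundary data from it. By (10), $G=0$ on $[x_0,-\ell]$. The functions $G$ on $[-\ell,\ell]$ and $H$ on $[x_0,\ell]$ have positive lower bounds independent of $\ell$.

Consider another feasible process, in the notation of Lemma 1, and let $B=\max_{[-\ell,\ell]}\max\{-\eta,0\}$. On $[x_0,-\ell]$, the term $\hat G\eta$ in (7) is absorbed as in Theorem 3(i). On $[-\ell,\ell]$ we have $\hat G>0$. Thus, with positive constants independent of $\ell$,

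$$z(x)\ge c_0\int_{x_0}^x(\eta'^2+\hat d)-C\ell B,\qquad -\ell\le x\le\ell .\tag{13}$$

By (5), $a-b\alpha_{\max}$ has a positive derivative in $w$. Hence, on $[-\ell,\ell]$,

$$\eta''=A_1\eta'+A_0\eta+A_2z+\nu,\qquad \nu=\hat b\,(\hat u_1+\alpha_{\max})\ge0,$$

with bounded coefficients and $A_2>0$. Since $\eta(\ell)=\eta'(\ell)=0$, variation of constants gives, for small $\ell$,

$$\eta(x)=\int_x^\ell K(x,s)\,(A_2z+\nu)(s)\,ds,\qquad \tfrac12(s-x)\le K(x,s)\le2(s-x).\tag{14}$$

Equations (13) and (14) give $B\le C'\ell^3B$, so $B=0$ and $z\ge0$ on $[-\ell,\ell]$. The ceiling requires $\eta(0)\le0$, so (14) forces $z=0$ on $[0,\ell]$. Then (13) at $x=\ell$ gives $\eta=0$ and $\hat d=0$ on $[x_0,\ell]$. By (7), the two processes coincide. ∎

## 5 Conclusion

Optimal solutions of the relaxed mid-course problem can contain fictitious drag. Under the hypotheses of Theorem 1, they contain none after the last saturation. In general, the fictitious drag can be exchanged exactly for real drag outside the set $\mathcal E$, for the nonlinear dynamics and with active altitude bounds. In a glide with $C_{L0}=0$, the only obstruction is floor contact with $n\le3+2\sqrt2$.

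The recovered control is measurable and may switch infinitely often, so rate limits are not covered. Sharpness is not claimed for the borderline cases of (E1)–(E3), or for the exceptional set in a time-scheduled boost phase. The results concern the relaxation of the control set and do not address convergence of the sequential cone programs.

## Appendix: Proof of Lossless Convexification

We prove Theorem 2. Besides the Lebesgue differentiation and Vitali covering theorems, we use the following standard consequence of Brouwer's theorem.

(Z) Let continuous maps $\Psi_h$ converge uniformly, near a point of $\mathbb R^2$, to a $C^1$ map into $\mathbb R^2$ that vanishes at this point and has an invertible Jacobian there. Then, for small $h$, the maps $\Psi_h$ have zeros converging to that point.

**(a) Base point.** Almost every $\bar x\in S\setminus\mathcal E$ has the following properties.

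- It lies in $(x_0,x_f)$ and is neither a break point nor the burnout point.
- It is a Lebesgue point of $u_1$ and $u_2$. Outside a time-scheduled boost phase, it is also a Lebesgue point of $G$.
- Either $0<y(\bar x)<y_{\max}$, or $\bar x$ is a density point of the contact set with the floor or the ceiling and $y''(\bar x)=0$.

The last property holds because $p=0$ at all contact points in $(x_0,x_f)$.

Fix such a point. A bar denotes a value at $\bar x$, and $\kappa_\pm,\mu_\pm$ are evaluated there. Put $I=[\bar x,\bar x+h]$ and $s=(x-\bar x)/h$. In the contact case, let $h\to0$ only through values for which $\bar x+h$ belongs to the same contact set. Error terms below are uniform in $x$ and in the parameters that are varied.

Call the sign $+$ *allowed* on the floor, the sign $-$ allowed on the ceiling, and both signs allowed in the interior. In the interior case, all paths below stay within $O(h)$ of $\bar y$ and are therefore admissible.

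Steps (b)–(f) prove the following claim: *for all small such $h$, a tight admissible process on $I$ joins the two end states of the given process.*

Let $Y$ be the cubic that matches $y$ and $y'$ at both ends of $I$. Since $\bar x$ is a Lebesgue point of $y''$,

$$Y''=\bar y''+o(1)\quad\text{on }I.\tag{15}$$

In the contact case, $Y$ is constant.

**(b) Following a path.** Let $\hat y$ have the same initial value and slope as $y$, and let $\hat y''$ be bounded independently of $h$. Set

$$\hat u_1=(\hat y''-a)/b,\qquad \hat u_2=\hat u_1^2,$$

with the coefficients evaluated at the new state. Solve the equation for $\hat w$, together with that for $\hat t$ in a time-scheduled boost phase.

For small $h$, the solution exists, stays within $O(h)$ of the initial state, and depends continuously on $\hat y''\in L^\infty$. It is a tight process if $|\hat u_1|\le\alpha_{\max}$. Since $\bar x$ is a Lebesgue point of $u_2$,

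$$
\hat u_1=\bar u_1+\frac{\hat y''-\bar y''}{\bar b}+O(h),\qquad
\hat w(x)-w(x)=-\bar r\int_{\bar x}^x(\hat u_1^2-\bar u_2)+o(h).\tag{16}
$$

**(c) The case $\bar u_2<U$.** Let $\beta$ be one of $\beta_\pm$ with an allowed sign. For $\theta=(\theta_1,\theta_2)\in(0,1)^2$, put

$$
\zeta_\theta(s)=\begin{cases}\theta_1\beta(2s)/4,&0\le s\le1/2,\\ \theta_2\beta(2s-1)/4,&1/2\le s\le1,\end{cases}
$$

and follow $\hat y=Y+h^2\zeta_\theta(s)$. This path satisfies the altitude bounds and has the required values and slopes at both ends.

Define $\theta_*\in(0,1)$ by $\bar u_1^2+\theta_*^2(U-\bar u_1^2)=\bar u_2$. Restrict $\theta$ to a closed square in $(0,1)^2$ centered at $(\theta_*,\theta_*)$. We have $\bar u_1+\beta''/\bar b=\pm\alpha_{\max}$. By (15) and (16), on the $i$th half of $I$,

$$\hat u_1=(1-\theta_i)\bar u_1\pm\theta_i\alpha_{\max}+o(1),$$

so $|\hat u_1|<\alpha_{\max}$ for small $h$.

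Put $\varphi_\theta=(\bar u_1+\zeta_\theta''/\bar b)^2-\bar u_2$. Since $\int\beta''=0$, the integral of $\varphi_\theta$ over the $i$th half of $[0,1]$ is

$$M_i=\tfrac12(\theta_i^2-\theta_*^2)(U-\bar u_1^2).$$

By (16),

$$(\hat w-w)(\bar x+h)=-h\bar r\,(M_1+M_2)+o(h).\tag{17}$$

If time does not enter the dynamics, take $\theta_1=\theta_2$. The intermediate value theorem then gives a zero of (17).

In a time-scheduled boost phase, $t$ must be matched too. Write $t'=j(y,p,w)=\sigma/V$, so that $j_w\neq0$. For $\eta=\hat y-y$ we have $\eta=O(h^2)$ and $\int_I\eta'=0$. Hence

$$
\begin{aligned}
(\hat t-t)(\bar x+h)&=\bar j_w\int_I(\hat w-w)+O(h^3)\\
&=-h^2\bar j_w\bar r\int_0^1(1-s)\varphi_\theta\,ds+o(h^2)\\
&=-\tfrac14h^2\bar j_w\bar r\,(3M_1+M_2)+o(h^2).
\end{aligned}\tag{18}
$$

The last line uses the symmetry of $\varphi_\theta$ about the midpoint of each half. The map $\theta\mapsto(M_1+M_2,\,3M_1+M_2)$ has a nondegenerate zero at $(\theta_*,\theta_*)$. By (Z), applied after dividing (17) by $h$ and (18) by $h^2$, both errors vanish for some $\theta$. This proves the claim when $\bar u_2<U$.

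**(d) The case $\bar u_2=U$: choice of a profile.** Since $\bar x\notin\mathcal E$, it is not in a time-scheduled boost phase, so the dynamics have the form (4). We show that some profile $\zeta$, with a strict allowed sign on $(0,1)$, satisfies

$$Q(\zeta):=\int_0^1\big(\bar G\zeta+\tfrac12\bar H\zeta'^2\big)\,ds<0 .\tag{19}$$

Suppose first that $\bar G\int\beta<0$ for a bump $\beta\in\{\beta_+,\beta_-\}$ with an allowed sign. Then $Q(\theta\beta)<0$ for small $\theta>0$, and Lemma 2(iii) gives $\zeta$. This covers $\bar G\ne0$ in the interior, $\bar G<0$ on the floor and $\bar G>0$ on the ceiling.

In the remaining cases, Lemma 2(i) gives

$$Q(\beta_\pm)=\tfrac12(\bar H\pm\mu_\pm\bar G)\int_0^1\beta_\pm'^2 .$$

Since (E1)–(E3) fail at $\bar x$, this is negative for a bump with an allowed sign.

**(e) A saturated path that loses too much energy.** A profile has at least two switching points. Indeed, with fewer, $\zeta'$ could not both vanish at the ends and have zero integral. Let $s_1<s_2$ be the first two, and let them vary in a small neighborhood. Write $\tilde\zeta$ for the resulting function, with $\tilde\zeta(0)=\tilde\zeta'(0)=0$.

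Apply $\hat u_2=U$, with $\hat u_1=\alpha_{\max}$ where $\tilde\zeta''=\kappa_+$ and $\hat u_1=-\alpha_{\max}$ where $\tilde\zeta''=-\kappa_-$. This process is tight, and

$$\hat y''=\bar y''+\tilde\zeta''(s)+O(h).\tag{20}$$

Since $\bar x$ is a Lebesgue point of $y''$, the difference $\eta=\hat y-y$ satisfies $\eta/h^2\to\tilde\zeta$ and $\eta'/h\to\tilde\zeta'$ uniformly.

The map $(s_1,s_2)\mapsto(\tilde\zeta'(1),\tilde\zeta(1))$ vanishes at the original switching points. Its Jacobian determinant is $(\kappa_++\kappa_-)^2(s_2-s_1)\ne0$. By (Z), there are switching points, converging to the original ones, for which $\eta=\eta'=0$ at $\bar x+h$. Denote this process by the superscript $1$.

The path $y^1$ is admissible. In the contact case, it has the boundary value and zero slope at both ends of $I$. Near $s=0$ and $s=1$, the function $\zeta''$ has the allowed sign. By (20), so do $(y^1)''$ and hence $y^1-\bar y$, on fixed neighborhoods of these two values of $s$. On the remaining range of $s$, the quotient $(y^1-\bar y)/h^2$ converges uniformly to $\zeta$, which is bounded away from zero there. The opposite altitude bound is not reached, because $y^1-\bar y=O(h^2)$.

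Now apply (7), with $\hat d=0$ and $d\ge0$. Since $\bar x$ is a Lebesgue point of $G$,

$$\lambda(\bar x+h)\,(w^1-w)(\bar x+h)\le h^3\big(Q(\zeta)+o(1)\big)<0 .\tag{21}$$

**(f) Interpolation.** For $0\le\theta\le1$, follow the path

$$y^\theta=(1-\theta)Y+\theta y^1$$

as in (b). It satisfies the altitude bounds and has the required values and slopes at both ends. For $\theta=1$ we recover the process of (e).

We check the control bound. Since $(y^\theta-y^1)''=O(1-\theta)$, Gronwall's inequality shows that the states with indices $\theta$ and $1$ differ by $O((1-\theta)h)$. Let $a^1,b^1$ be the coefficients along the latter. By (15),

$$
u_1^\theta=\frac{(y^\theta)''-a^1}{b^1}+O\big((1-\theta)h\big)=\theta u_1^1+(1-\theta)\big(\bar u_1+o(1)\big).
$$

As $|u_1^1|=\alpha_{\max}$ and $|\bar u_1|<\alpha_{\max}$, we have $|u_1^\theta|\le\alpha_{\max}$ for every $\theta$ once $h$ is small. All these processes are therefore tight and admissible.

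At $\theta=0$, equation (16) gives

$$(w^0-w)(\bar x+h)=h\bar r\,(U-\bar u_1^2)+o(h)>0 .$$

At $\theta=1$, the difference is negative by (21). By continuity it vanishes for some $\theta$. This completes the proof of the claim.

**(g) Covering.** Reduce $\varepsilon$, if necessary, so that the closed $\varepsilon$-neighborhood of the given trajectory lies in the state domain. Consider the intervals $I$ furnished by the claim that contain no break point or burnout point, and on which the replacement stays within $\varepsilon$ of the given state. They form a Vitali covering of almost all of $S\setminus\mathcal E$.

Choose countably many pairwise disjoint such intervals $I_i$ that cover $S\setminus\mathcal E$ up to a null set. Use the tight replacement on each $I_i$, and keep the given process elsewhere.

The change of state on $I_i$ vanishes at both ends of $I_i$. Extended by zero, these changes have disjoint supports and a common Lipschitz constant. By dominated convergence, their sum is Lipschitz and its derivative is the sum of their derivatives. The new state therefore satisfies the dynamics almost everywhere.

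Under a time schedule, $t$ is matched on every interval in the boost phase, so the burnout point is unchanged. After burnout, $t$ does not enter the dynamics.

The new process is admissible, has the given end states, and stays within $\varepsilon$ of the given state. Up to a null set, its slack set is contained in $S\setminus\bigcup_iI_i$, and hence in $\mathcal E$. ∎

## References

1. Kwon HH, Choi HL (2020) A convex programming approach to mid-course trajectory optimization for air-to-ground missiles. Int J Aeronaut Space Sci 21:479–492
2. Açıkmeşe B, Ploen SR (2007) Convex programming approach to powered descent guidance for Mars landing. J Guid Control Dyn 30(5):1353–1366
3. Açıkmeşe B, Blackmore L (2011) Lossless convexification of a class of optimal control problems with non-convex control constraints. Automatica 47(2):341–347
4. Blackmore L, Açıkmeşe B, Carson JM (2012) Lossless convexification of control constraints for a class of nonlinear optimal control problems. Syst Control Lett 61(8):863–870
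5. Harris MW, Açıkmeşe B (2014) Lossless convexification of non-convex optimal control problems for state constrained linear systems. Automatica 50(9):2304–2311
6. Yang R, Wen W, Yang P, Zhao Z, Huang F (2025) Unified sufficient conditions for exact convex relaxation of nonconvex optimal control problems. IEEE Trans Aerosp Electron Syst
7. Luo D, Echigo K, Açıkmeşe B (2024) Revisiting lossless convexification: theoretical guarantees for discrete-time optimal control problems. arXiv:2410.09748
8. Liu X, Shen Z, Lu P (2016) Exact convex relaxation for optimal flight of aerodynamically controlled missiles. IEEE Trans Aerosp Electron Syst 52(4):1881–1892
9. Jung CG, Lee CH, Tahk MJ (2024) Trajectory optimization for long-range air-launched gliding vehicles using convex programming. In: Congress of the International Council of the Aeronautical Sciences, paper 0468
10. Li W, Li L, Xu Z, Gong S (2026) Condensed PIPG sequential convex optimization for reusable-rocket powered landing with strong aerodynamics. arXiv:2608.15582
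11. Neustadt LW (1963) The existence of optimal controls in the absence of convexity conditions. J Math Anal Appl 7:110–117
12. Bressan A, Piccoli B (1995) A Baire category approach to the bang-bang property. J Differ Equ 116:318–337
13. Vinh NX (1981) Optimal trajectories in atmospheric flight. Elsevier, Amsterdam
14. Goh BS (1966) Necessary conditions for singular extremals involving multiple control variables. SIAM J Control 4(4):716–731
15. Kelley HJ (1964) A second variation test for singular extremals. AIAA J 2(8):1380–1382
16. Dacorogna B, Marcellini P (1999) Implicit partial differential equations. Birkhäuser, Boston
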